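# The Resistance of a Schedule: Minimax Limits of Progressive Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive training makes a round cheaper by activating only part of the model, usually according to a schedule fixed in advance. Existing analyses bound the error of particular update rules and leave open what a given schedule permits. We answer this question for every such schedule, for nonconvex objectives with one smoothness constant per block, exact gradients and unrestricted dimension. We associate a tree of resistors with the schedule and prove that the best worst-case squared gradient norm, over all randomized algorithms, is $\Theta(F_0R)$. Here $F_0$ is the initial gap, $R$ is the effective resistance of the tree, and the hidden constants are absolute. Two limits follow for small target errors. First, a model that only grows, as in ProgFed, saves at most a constant factor over end-to-end training in the worst case, even with adaptive stage lengths. Second, with $S$ blocks, the best schedule fixed in advance can cost $\Theta(S)$ times more than randomized progressive training, whichever optimizer runs on it.

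## 1 Introduction

ProgFed (Wang et al., 2022) trains a network through $S$ nested sub-models of increasing size. Rounds on small sub-models need less computation and communication, and the reported savings are about 20% to 60%. Its theory recovers the asymptotic rate of end-to-end training but proves no saving.

There are three natural ways to seek a stronger guarantee: (i) tune the lengths of the stages, (ii) use a better optimizer within them, and (iii) visit the sub-models in another order. Randomized Progressive Training (RPT; Szlendak et al., 2023) takes the third route. It draws a new sub-model in each round and gains a large factor when the expensive blocks have low curvature. To our knowledge, it was not known how much of this gain is available from growth alone, or from any schedule chosen beforehand.

We determine the limits of all three routes for schedules chosen beforehand, by computing the minimax rate of each one. The answer depends on the order of the rounds as well as their number, and it follows the series and parallel laws of electrical circuits. Table 1 shows the resulting costs.

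**Table 1.** Worst-case cost of reaching $\mathbb E\|\nabla f\|^2\le\epsilon$, in units of $F_0/\epsilon$, for small $\epsilon$, exact gradients and unrestricted dimension. Block $k$ has smoothness $L_k$ and cost $c_k$. The quantity $\Phi$ is defined in (5).

| Schedule | General cost | $c_k=2^k,\ L_k=2^{-k}$ | Source |
|---|---|---|---|
| End-to-end | $\Theta(L_1\sum_kc_k)$ | $\Theta(2^S)$ | Carmon et al. (2020) |
| Growth only, adaptive stages | $\Theta(L_1\sum_kc_k)$ | $\Theta(2^S)$ | Corollary 4.1 |
| Best one fixed in advance | $\Theta(\Phi)$ | $\Theta(S^2)$ | Corollary 4.2 |
| Random (expected cost) | $O(\sum_kc_kL_k)$ | $O(S)$ | Szlendak et al. (2023) |

Our contributions, all in this setting, are the following.

- We prove that the minimax error of any schedule fixed in advance is $\Theta(F_0R)$, with constants independent of $S$. The active sets need not be nested, so freezing, warm-up and cyclic updates are covered.
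- We find the tight trade-off between the number of full-model rounds and the number of times the model shrinks. This result also allows adaptive and random schedules.
- We find the optimal cost among schedules fixed in advance. It can exceed the cost of RPT by a factor of order $S$, for every algorithm, including randomized ones.

## 2 Related Work

**Progressive training.** Karras et al. (2018) grew networks for image generation. The analysis of ProgFed builds on the masked-training framework of Mohtashami et al. (2022). Szlendak et al. (2023) criticized that analysis and introduced RPT as a tractable substitute for deterministic growth. Gruntkowska et al. (2025) extended RPT to non-Euclidean and stochastic updates. These works prove upper bounds. Our algorithm uses the RPT step unchanged and adds a waiting rule and an output distribution.

**Block methods.** Sun and Ye (2021) separate cyclic from randomized coordinate descent, which is a comparison of specific algorithms. For strongly convex problems, Hannah et al. (2019) give lower bounds for a class of randomized block methods, and Kovalev et al. (2022) separate the gradient counts of two blocks. We study nonconvex problems, all algorithms and each individual schedule.

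**Oracle lower bounds.** Carmon et al. (2020) proved the case $S=1$ of our lower bound. We borrow the idea of releasing coordinates gradually and hiding them by a random embedding from that work and from Woodworth and Srebro (2016). The graph oracle model of Woodworth et al. (2018) is closest in spirit: it also fixes an access pattern, and uses a wait-and-collect algorithm. Its bounds concern convex problems and depend on the depth and size of the graph. Our new ingredient is a hard function that uses every time scale of the schedule at once.

**Resistance on trees.** The relation between energy and resistance is classical (Lyons and Peres, 2016). Lemma A.2 resembles the capacity estimates of Benjamini et al. (1995), and inequality (3) is the Nash-Williams inequality.

## 3 The Resistance of a Schedule

### 3.1 Model and Proposed Method

**Model structure.** The parameters $x=(x_1,\dots,x_S)$ consist of $S$ blocks, with smoothness constants $L_1\ge\dots\ge L_S>0$ in the sense of Assumption 3.1. Put $L_{S+1}=0$ and $\lambda_k=L_k-L_{k+1}$, so that $\sum_k\lambda_k=L_1$. Like the theory of ProgFed, ours concerns a single client.

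**Schedules.** A *preset schedule* is a fixed sequence of active sets $A_1,\dots,A_T\subseteq\{1,\dots,S\}$. In round $t$, the algorithm chooses any point $x^t$ and receives $f(x^t)$ and $\nabla_kf(x^t)$ for $k\in A_t$. It then outputs any point $\hat x=x^{T+1}$. It may use randomness and unlimited memory and computation.

A schedule is *progressive* if $A_t=\{1,\dots,s_t\}$. Thus the least smooth blocks are trained most often, which is the order favorable to progressive training. It is *growth-only* if, in addition, $s_t$ is nondecreasing.

**Relation to ProgFed.** ProgFed trains stage $s$ on an auxiliary loss $f^s$. Its assumptions allow $f^s(x_1,\dots,x_s)=f(x_1,\dots,x_s,0,\dots,0)$ with zero noise, in which case its alignment factor $\alpha_t$ equals one. Our oracle answers every query to these losses. Our lower bounds therefore hold even for perfectly aligned, noiseless sub-models.

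**The schedule tree.** For integers $0\le a<b\le T+1$, call the interval $(a,b]=\{a+1,\dots,b\}$ *$k$-blind* if some block $j\le k$ is inactive in all of the rounds $a+1,\dots,b-1$. Singletons are $k$-blind. A $k$-blind interval is also $(k+1)$-blind, and its subintervals are $k$-blind.

Let $\mathcal P_0$ partition $\{1,\dots,T+1\}$ into singletons. To form $\mathcal P_k$, scan the cells of $\mathcal P_{k-1}$ from left to right. Merge them as long as the union stays $k$-blind, and otherwise start a new cell. For $k\ge1$ this gives:

- **(P1)** Every cell of $\mathcal P_k$ is $k$-blind.
- **(P2)** The union of two consecutive cells of $\mathcal P_k$ is not $k$-blind.

For a progressive schedule, $\mathcal P_k$ simply cuts time after each round with $s_t\ge k$.

For a vector $p$ on $\{1,\dots,T+1\}$, write $p(I)=\sum_{t\in I}p_t$. The *resistance* of the schedule is

$$R=\min_{p\ge0,\ \sum_tp_t=1}\mathcal E(p),\qquad \mathcal E(p)=\sum_{k=1}^S\lambda_k\sum_{I\in\mathcal P_k}p(I)^2. \tag{1}$$

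Minimizing cell by cell gives a recursion. Set $r_0=0$ on singletons, with $1/0=\infty$. Then

$$r_k(I)=\lambda_k+\Big(\sum_{I'\in\mathcal P_{k-1},\,I'\subseteq I}\frac1{r_{k-1}(I')}\Big)^{-1},\qquad \frac1R=\sum_{I\in\mathcal P_S}\frac1{r_S(I)}. \tag{2}$$

In words, a level-$k$ cell is a resistor $\lambda_k$ in series with its children, which are connected in parallel. Applying Cauchy–Schwarz to (1) also gives

$$R\ge\sum_{k=1}^S\frac{\lambda_k}{|\mathcal P_k|}. \tag{3}$$

**Training on a given schedule.** Let $W_k(t)=\{t,\dots,\nu_k(t)\}$ be the longest $k$-blind interval starting at $t$. If $\nu_k(t)\le T$, each of the blocks $1,\dots,k$ is active in some round of $W_k(t)$. Define $m_{T+1},\dots,m_1$, in this order, by

$$\sum_{k=1}^S\lambda_k\,m(W_k(t))=1, \tag{4}$$

and let $M=\sum_tm_t$. Lemma A.2 shows that these weights are nonnegative. Algorithm 1 draws an RPT step and waits until the schedule has supplied the gradients it needs.

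> **Algorithm 1: Draw and wait**
>
> 1. Set $x=0$ and $t=1$. Draw $\tau$ with $\Pr(\tau=u)=m_u/M$.
> 2. Draw $k$ independently with probability $\lambda_k/L_1$.
> 3. If $\tau\in W_k(t)$, output $x$ and stop.
> 4. Query $x$ in every round of $W_k(t)$. Then set $x_j\leftarrow x_j-\nabla_jf(x)/L_j$ simultaneously for all $j\le k$.
> 5. Set $t\leftarrow\nu_k(t)+1$ and return to step 2.

### 3.2 Convergence Analysis

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_L^2=\sum_kL_k\|x_k\|^2$, and $\|g\|_*^2=\sum_k\|g_k\|^2/L_k$.

**Assumption 3.1** (Block smoothness). The function $f$ is differentiable, and $\|\nabla f(x)-\nabla f(y)\|_*\le\|x-y\|_L$ for all $x,y$.

**Assumption 3.2** (Bounded gap). $f(0)-\inf f\le F_0$.

Assumption 3.1 implies ordinary $L_1$-smoothness. When all $L_k$ are equal, it is the smoothness assumption of ProgFed. We call $f$ *admissible* if both assumptions hold.

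**Theorem 3.3.** *There is an absolute constant $c_\star>0$ such that the following holds for all $S$, all $L_1\ge\dots\ge L_S>0$, all $F_0>0$, and every preset schedule, with $R$ its resistance.*

- *In every dimension and for every admissible $f$, Algorithm 1 satisfies*
$$\mathbb E\|\nabla f(\hat x)\|^2\le36\,F_0R.$$
- *Let all blocks have dimension $d\ge d_0$, where $d_0$ depends only on the schedule and the $L_k$. For every randomized algorithm there is an admissible $f$ such that, with probability at least $0.9$,*
$$\|\nabla f(\hat x)\|^2\ge c_\star F_0R.$$

For end-to-end training, $R=L_1/(T+1)$, and we recover the classical rate. For a growth-only schedule with $T_S$ full-model rounds, $\mathcal P_S$ consists of one initial cell and $T_S$ singletons. Hence

$$\frac{T_S+1}{L_1}\le\frac1R\le\frac{T_S}{L_1}+\frac1{L_S}.$$

However long the earlier stages run, together they contribute at most $1/L_S$.

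The difficulty in the lower bound is to make the levels add, as in (3). A direct sum of one hard function per block divides the gap $F_0$ among the blocks, and so yields an average of their bounds. We need all blocks to carry gradient while paying for the gap only once.

To do this, we encode the gradient as a function on the time axis that must jump somewhere. Each block sees this function at the resolution of its own blind intervals. A jump is visible at every resolution, as in the familiar divergence of the $H^{1/2}$ norm of a step. Appendix A gives the proof.

## 4 Consequences

### 4.1 Setup

Activating block $k$ for one round costs $c_k>0$, which may count operations or transmitted parameters. The *error* of an algorithm is the supremum of $\mathbb E\|\nabla f(\hat x)\|^2$ over admissible functions in all dimensions. Hidden constants in this section are absolute. We call $\epsilon$ *small* if $\epsilon\le c'F_0L_S$ for a sufficiently small absolute constant $c'$. The proofs are in Appendix B.

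### 4.2 Efficiency of Growth

A *shrink* is a round $t$ with $s_t=S>s_{t+1}$.

**Corollary 4.1.** *Let $S\ge2$. Suppose an algorithm chooses a progressive schedule adaptively and at random. Suppose it always uses at most $T_0$ rounds, at most $N$ full-model rounds and at most $K$ shrinks. For every finite $T_0$, its error is*

$$\Omega\!\left(\frac{F_0}{N/L_1+(K+1)/L_S}\right).$$

*If $N\ge K+1$ and $T_0$ is large enough, a preset schedule attains this order.*

ProgFed has $K=0$. For small $\epsilon$, any such method needs $\Omega(L_1F_0/\epsilon)$ full-model rounds, which is the order of the entire budget of gradient descent. Stage lengths and optimizers can therefore improve its worst-case cost by only a constant factor. A larger saving requires $\Omega(L_SF_0/\epsilon)$ shrinks.

### 4.3 Comparison Between Preset and Random Schedules

Define

$$\Phi=\inf_{n_1\ge\dots\ge n_S>0}\Big(\sum_kc_kn_k\Big)\Big(\sum_k\frac{\lambda_k}{n_k}\Big). \tag{5}$$

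**Corollary 4.2.** *For small $\epsilon$, the least cost of a preset schedule on which some algorithm has error at most $\epsilon$ is $\Theta(\Phi F_0/\epsilon)$. A progressive schedule attains this order. Moreover,*

$$\Big(\sum_k\sqrt{c_k\lambda_k}\Big)^2\le\Phi\le S\sum_kc_kL_k.$$

For comparison, RPT draws $s_t$ independently with $\Pr(s_t\ge k)=L_k/L_1$. It reaches error $\epsilon$ at expected cost at most $2F_0\sum_kc_kL_k/\epsilon$ (Szlendak et al., 2023; this also follows from (6) below).

Take $c_k=2^k$ and $L_k=2^{-k}$. Then $\sum_kc_kL_k=S$, whereas $S^2/2\le\Phi\le S^2$. No preset schedule can thus replace the random one at constant overhead. This applies also to any single realization of the RPT schedule, once the objective may depend on that realization.

## 5 Discussion

Our results are worst-case statements. They are consistent with the savings measured for ProgFed, and with better guarantees under extra structure, such as a bound on its norm discrepancy $q$ or an informative auxiliary head. We have not optimized $c_\star$ or $d_0$.

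The lower bounds remain valid when noise of variance at most $\sigma^2$ is allowed, since exact gradients are a special case. We claim tightness only for $\sigma=0$. The rate of a general schedule with noise, or with a convex objective, is not determined here.

## 6 Conclusion

For block-smooth nonconvex optimization with exact gradients and unrestricted dimension, the resistance of a preset schedule determines its minimax error up to absolute constants. For small errors, growth alone saves at most a constant factor. Repeated shrinking can save a factor exponential in the number of blocks, and randomizing the schedule can save a further factor linear in that number.

## References

- Benjamini, I., Pemantle, R., and Peres, Y. Martin capacity for Markov chains. *Annals of Probability*, 1995.
- Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
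- Gruntkowska, K., Maziane, Y., Qu, Z., and Richtárik, P. Drop-Muon: Update less, converge faster. arXiv:2510.02239, 2025.
- Hannah, R., Feng, F., and Yin, W. A2BCD: Asynchronous acceleration with optimal complexity. *ICLR*, 2019.
- Karras, T., Aila, T., Laine, S., and Lehtinen, J. Progressive growing of GANs for improved quality, stability, and variation. *ICLR*, 2018.
- Kovalev, D., Gasnikov, A., and Malinovsky, G. Optimal algorithm for min-min strongly convex optimization. arXiv:2212.14439, 2022.
- Lyons, R. and Peres, Y. *Probability on Trees and Networks*. Cambridge University Press, 2016.
- Mohtashami, A., Jaggi, M., and Stich, S. U. Masked training of neural networks with partial gradients. *AISTATS*, 2022.
- Sun, R. and Ye, Y. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 2021.
- Szlendak, R., Gasanov, E., and Richtárik, P. Understanding progressive training through the framework of randomized coordinate descent. arXiv:2306.03626, 2023.
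- Wang, H.-P., Stich, S. U., He, Y., and Fritz, M. ProgFed: Effective, communication, and computation efficient federated learning by progressive training. *ICML*, 2022.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- Woodworth, B., Wang, J., Smith, A., McMahan, B., and Srebro, N. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

## Appendix A: Proof of Theorem 3.3

### A.1 The upper bound

**Lemma A.1.** *Starting from $x^{(0)}=0$, apply the update in step 4 indefinitely, with independent draws $k_0,k_1,\dots$ as in step 2. Then*

$$\sum_{i\ge0}\mathbb E\|\nabla f(x^{(i)})\|^2\le2L_1F_0. \tag{6}$$

*Proof.* Assumption 3.1 gives $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac12\|y-x\|_L^2$. Step $i$ therefore decreases $f$ by at least $\sum_{j\le k_i}\|\nabla_jf(x^{(i)})\|^2/(2L_j)$. Since $\Pr(k_i\ge j)=L_j/L_1$, this quantity has conditional mean $\|\nabla f(x^{(i)})\|^2/(2L_1)$. Sum over $i$ and use Assumption 3.2. ∎

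**Lemma A.2.** *The weights in (4) are nonnegative, and $M\ge1/(18R)$.*

*Proof.* We have $m_{T+1}=1/L_1$. Also $W_k(t)\setminus\{t\}\subseteq W_k(t+1)$, so backward induction gives

$$L_1m_t=1-\sum_k\lambda_k\,m(W_k(t)\setminus\{t\})\ge1-\sum_k\lambda_k\,m(W_k(t+1))=0.$$

Let $t\in I\in\mathcal P_k$. By (P1), $W_k(t)$ contains every $u\in I$ with $u\ge t$. Hence $m(I)^2\le2\sum_{t\in I}m_t\,m(W_k(t))$, and (4) yields $\mathcal E(m)\le2M$.

By (P2), $W_k(t)$ lies in the union of $I$ and the next two cells $I',I''$, which we take to be empty if they do not exist. Let $p$ attain (1). Averaging (4) against $p$ and applying Cauchy–Schwarz to each of the three terms,

$$1\le\sum_k\lambda_k\sum_{I\in\mathcal P_k}p(I)\big(m(I)+m(I')+m(I'')\big)\le3\sqrt{\mathcal E(p)\mathcal E(m)}\le3\sqrt{2RM}.\qquad∎$$

We now prove the first part of Theorem 3.3.

*Proof.* In the process of Lemma A.1, set $t_0=1$ and $t_{i+1}=\nu_{k_i}(t_i)+1$ for as long as $t_i\le T+1$. The intervals $W_{k_i}(t_i)$ partition $\{1,\dots,T+1\}$. Algorithm 1 returns $x^{(i)}$ for the interval that contains $\tau$. All earlier intervals end by round $T$, so the required gradients are available.

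Given $k_0,\dots,k_{i-1}$ with $t_i\le T+1$, equation (4) shows that index $i$ is returned with probability

$$\sum_k\frac{\lambda_k}{L_1}\cdot\frac{m(W_k(t_i))}M=\frac1{L_1M}.$$

By (6) and Lemma A.2, $\mathbb E\|\nabla f(\hat x)\|^2\le2F_0/M\le36F_0R$. ∎

### A.2 A measure on the time axis

From now on, identify a cell $(a,b]$ with the real interval $[a,b]$. Let $\partial_k$ be the set of endpoints of the cells of $\mathcal P_k$. Then

$$\{0,\dots,T+1\}=\partial_0\supseteq\partial_1\supseteq\dots\supseteq\partial_S\supseteq\{0,T+1\}.$$

A measure $\mu$ on $[0,T+1]$ with positive density assigns length $\mu([x,y])$ to the segment $[x,y]$. Let $D^\mu_k(x)$ be the resulting distance from $x$ to $\partial_k$.

**Lemma A.3.** *There is a measure $\mu$ with positive density and total mass at most $8/R$ such that*

$$\sum_{k=1}^S\lambda_kD_k^\mu(h)\ge\frac12\qquad\text{for all }h\in\{\tfrac12,\tfrac32,\dots,T+\tfrac12\}.$$

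*Proof.* Let $\mu_0$ have constant density $2/L_1$. Define

$$d\mu_k=\exp\!\big(-\tfrac12\lambda_kD_k^{\mu_{k-1}}\big)\,d\mu_{k-1},\qquad\mu=\mu_S.$$

*Distances.* Fix $h$, put $\lambda_0=L_1$, and let $U_k=\sum_{j=0}^k\lambda_jD_j^{\mu_k}(h)$. We show by induction that $U_k\ge1$. Clearly $U_0=1$. For $k\ge1$, write $D=D_k^{\mu_{k-1}}(h)$ and $\theta=e^{-\lambda_kD/2}$.

For $j<k$, let $\rho=D_j^{\mu_{k-1}}(h)$. Nestedness gives $\rho\le D$. Every segment from $h$ to $\partial_j$ begins with a piece of $\mu_{k-1}$-length $\rho$. On that piece $D_k^{\mu_{k-1}}\le2D$, by the triangle inequality. Hence $D_j^{\mu_k}(h)\ge\theta^2\rho$.

Every segment from $\partial_k$ to $h$ has $\mu_{k-1}$-length at least $D$. At distance $l$ from its start, $D_k^{\mu_{k-1}}\le l$. Hence

$$\lambda_kD_k^{\mu_k}(h)\ge\int_0^D\lambda_ke^{-\lambda_kl/2}\,dl=2(1-\theta).$$

Together these bounds give $U_k\ge\theta^2+2(1-\theta)=1+(1-\theta)^2\ge1$.

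Finally, $\lambda_0D_0^\mu(h)=\sum_{k\ge1}\lambda_kD_0^\mu(h)\le\sum_{k\ge1}\lambda_kD_k^\mu(h)$. The last sum is therefore at least $U_S/2\ge1/2$.

*Mass.* Let $I\in\mathcal P_k$, $\Gamma=\mu_{k-1}(I)$ and $v=\lambda_k\Gamma/4$. If $v>0$, then

$$\mu_k(I)=2\int_0^{\Gamma/2}e^{-\lambda_kl/2}\,dl=\Gamma\,\frac{1-e^{-v}}v\le\frac\Gamma{1+v/2},$$

where the inequality is equivalent to $\tanh(v/2)\le v/2$. Thus $8/\mu_k(I)\ge\lambda_k+8/\Gamma$, which also holds when $v=0$.

We claim that $r_k(I)\le8/\mu_k(I)$. This holds at level zero. If it holds for the children of $I$, then (2) gives $r_k(I)\le\lambda_k+8/\Gamma\le8/\mu_k(I)$. Summing reciprocals over $\mathcal P_S$ gives $\mu([0,T+1])\le8/R$. ∎

### A.3 The hard function

Fix a smooth even function $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. Define

$$\chi(w,z)=\beta(w)\beta(z/2),\qquad V(w,z)=z\,\beta(z/4)+\chi(w,z)(w-z).$$

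**Lemma A.4.** *We have $V(w,z)=w$ on $[-1,1]^2$. There are absolute constants $\ell<\infty$ and $0<\eta\le1/2$ such that $|V|$, $\|\nabla V\|$, $\|\nabla^2V\|$ and $|w\,\partial_wV+z\,\partial_zV|$ are at most $\ell$, and*

$$(\partial_wV-\tfrac12)^2+(\partial_zV)^2\ge\eta^2\quad\text{on }\mathbb R^2. \tag{7}$$

*Proof.* Only (7) is not immediate. Outside $Q=[-2,2]\times[-4,4]$ we have $\partial_wV=0$. On $Q$,

$$\partial_zV=1-\chi+\tfrac12\beta(w)\beta'(z/2)(w-z)\ge1-\chi.$$

Indeed, the last product vanishes unless $|z|\ge2$, and then $\beta'(z/2)$ and $w-z$ are each zero or have the sign of $-z$.

So $\partial_zV=0$ on $Q$ forces $\chi=1$. This is the maximum of $\chi$, so $\nabla\chi=0$ and $\partial_wV=1$ there. The left side of (7) is therefore positive on $Q$, and compactness gives $\eta$. ∎

**Construction.** Take $\mu$ from Lemma A.3. Let $H\subset L^2(\mu)$ consist of the functions that are constant between consecutive multiples of $1/2$. Let $\Pi_0$ be the identity on $H$. For $k\ge1$, let $\Pi_k$ be $\mu$-averaging over the cells of $\mathcal P_k$.

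For $I\in\mathcal P_k$, let $Y_{k,I}$ consist of the functions in the range of $\Pi_{k-1}$ that vanish outside $I$ and have mean zero. These spaces are mutually orthogonal. For fixed $k$, they span the range of $\Pi_{k-1}-\Pi_k$. Let $Y$ be their sum over all $k\ge1$ and $I$.

For $t=0,\dots,T+1$, put $J_t=[t-\frac12,t+\frac12]\cap[0,T+1]$. Let $Z$ be a separate copy of the space of functions $z=\sum_{t\ge1}z_t\mathbf 1_{J_t}$, with the $L^2(\mu)$ norm. For $y\in Y$, let $w_t$ be the $\mu$-average of $y$ on $J_t$. On $Y\oplus Z$, define

$$G(y,z)=\sum_{t=1}^{T+1}\mu(J_t)\,V(w_t,z_t).$$

Since $\sum_t\mu(J_t)w_t^2\le\|y\|^2$, Lemmas A.3 and A.4 give

$$G(0)=0,\qquad|G|\le8\ell/R,\qquad\|\nabla^2G\|\le\ell. \tag{8}$$

They also show that $\nabla G$ and $\langle\nabla G,(y,z)\rangle$ are bounded. Define

$$u=\sum_{t\ge1}\partial_wV(w_t,z_t)\mathbf 1_{J_t},\qquad\zeta=\sum_{t\ge1}\partial_zV(w_t,z_t)\mathbf 1_{J_t}.$$

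Then $\nabla_yG$ is the projection of $u$ onto $Y$, and $\nabla_zG=\zeta$. Note that $u=\zeta=0$ on $J_0$.

**Coordinates.** We choose orthonormal coordinates $\xi\in\mathbb R^n$ on $Y\oplus Z$. Each coordinate $i$ gets a block $\kappa(i)$ and a release time $\pi(i)$.

- Take an orthonormal basis of each $Y_{k,(a,b]}$. Its vectors have release time $b$. Their block is some $j\le k$ that is inactive in rounds $a+1,\dots,b-1$, which exists by (P1).
- In $Z$, the normalized indicator of $J_t$ has block $1$ and release time $t$.

Call $\xi$ *$t$-small* if $|\xi_i|\le\delta$ whenever $\pi(i)\ge t$. Basis vectors released before time $t$ vanish on $J_s$ for all $s\ge t$. We can therefore fix $\delta>0$ so that, for every $t$, each $t$-small point has $|w_s|,|z_s|<1$ for all $s\ge t$. At such a point,

$$u=1\ \text{ and }\ \zeta=0\quad\text{on }[t-\tfrac12,T+1]. \tag{9}$$

**Lemma A.5.**

*(a) If $t\le T$ and $\xi$ is $t$-small, then $\partial_iG(\xi)=0$ for every $i$ with $\pi(i)>t$ and $\kappa(i)\in A_t$.*

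*(b) If $\xi$ is $(T+1)$-small, then $\sum_iL_{\kappa(i)}(\partial_iG(\xi))^2\ge\eta^2/4$.*

*Proof.* (a) For coordinates of $Z$, this follows from (9). Consider a coordinate of $Y_{k,(a,b]}$ with $b>t$. Its block is active in round $t$ and inactive in rounds $a+1,\dots,b-1$, so $t\le a$. By (9), $u$ is constant on $[a,b]$, and is thus orthogonal to $Y_{k,(a,b]}$.

(b) Coordinates of $Y_{k,I}$ have $L_{\kappa(i)}\ge L_k$. The sum in (b) is therefore at least

$$\sum_kL_k\|(\Pi_{k-1}-\Pi_k)u\|^2+L_1\|\zeta\|^2=\sum_k\lambda_k\big(\|u-\Pi_ku\|^2+\|\zeta\|^2\big), \tag{10}$$

where the equality uses orthogonality and $L_j=\sum_{k\ge j}\lambda_k$.

Let $\Omega_+=\{u\ge\frac12\}$ and $\Omega_-=\{u<\frac12\}$. Consider a cell $I$ on which $u$ has mean $\bar u$. On one of the sets $I\cap\Omega_\pm$, the value $1/2$ lies between $u$ and $\bar u$, so $|u-\bar u|\ge|u-\frac12|$ there. By (7), $(u-\frac12)^2+\zeta^2\ge\eta^2$, and this also holds on $J_0$. Hence

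$$\int_I\big((u-\bar u)^2+\zeta^2\big)\,d\mu\ge\eta^2\min\{\mu(I\cap\Omega_+),\ \mu(I\cap\Omega_-)\}. \tag{11}$$

We now find a single point around which both sets are large at every level. Let $h$ minimize

$$\psi(x)=\mu(\Omega_+\cap[0,x])-\mu(\Omega_-\cap[0,x]).$$

The function $\psi$ is strictly monotone on each $J_t$. It decreases on $J_0$ and, by (9), increases on $J_{T+1}$. Thus $h\in\{\frac12,\dots,T+\frac12\}$.

Let $[a,b]$ be the cell of $\mathcal P_k$ containing $h$. Since $\psi(h)\le\psi(a)$, the set $\Omega_-$ has at least half the mass of $[a,h]$. Since $\psi(h)\le\psi(b)$, the set $\Omega_+$ has at least half the mass of $[h,b]$. For this cell, the minimum in (11) is therefore at least $D_k^\mu(h)/2$.

Keeping only this cell at each level and using Lemma A.3, expression (10) is at least

$$\frac{\eta^2}2\sum_k\lambda_kD_k^\mu(h)\ge\frac{\eta^2}4.\qquad∎$$

### A.4 The lower bound for randomized algorithms

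We now prove the second part of Theorem 3.3.

*Proof.* **Embedding.** Draw independent vectors $e_1,\dots,e_n\sim N(0,I_d/d)$. For a radius $\Lambda\ge1$ to be chosen, define

$$\xi_i(x)=\sqrt{L_{\kappa(i)}}\,\langle e_i,x_{\kappa(i)}\rangle,\qquad g(x)=G(\xi(x)),$$

$$\tilde f(x)=\beta\Big(\frac{\|x\|}{2\Lambda}\Big)g(x)+\frac{L_S}2(\|x\|-\Lambda)_+^2.$$

Then

$$\nabla_kg(x)=\sqrt{L_k}\sum_{i:\,\kappa(i)=k}\partial_iG(\xi(x))\,e_i. \tag{12}$$

Let $\mathcal G_1$ be the event that the Gram matrix of $e_1,\dots,e_n$ has all its eigenvalues in $[\frac12,2]$. Its probability tends to one as $d\to\infty$. On $\mathcal G_1$ we have $\|\xi(x)\|^2\le2\|x\|_L^2$ and

$$\|\nabla g(x)\|^2\ge\tfrac12\sum_iL_{\kappa(i)}\big(\partial_iG(\xi(x))\big)^2. \tag{13}$$

Also, $|g|$, $\|\nabla g\|$ and $|\langle\nabla g(x),x\rangle|=|\langle\nabla G(\xi),\xi\rangle|$ are bounded by a number $B$ independent of $d$ and $\Lambda$. The radial cutoff has gradient $O(1/\Lambda)$ and Hessian $O(1/\Lambda^2)$, uniformly in $d$. We can thus fix $\Lambda$, independently of $d$, so that the following hold on $\mathcal G_1$.

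1. *Smoothness.* The Hessian terms containing derivatives of the cutoff have total norm $O(B/\Lambda)\le L_S$. The penalty has an $L_S$-Lipschitz gradient. With (8) and $\ell'=2\ell+2$, this gives $\|\nabla\tilde f(x)-\nabla\tilde f(y)\|_*\le\ell'\|x-y\|_L$.
2. *Gap.* By (8), $\tilde f(0)-\inf\tilde f\le8\ell/R$.
3. *Far points.* If $\|x\|\ge2\Lambda$, then $\|\nabla\tilde f(x)\|\ge L_S\Lambda-O(B)\ge1$.
4. *Near points.* Suppose $\|x\|<2\Lambda$ and $\xi(x)$ is $(T+1)$-small. The penalty gradient is parallel to $x$ and vanishes for $\|x\|\le\Lambda$. When it is nonzero, discard the component of $\nabla\tilde f(x)$ along $x$. By (13) and Lemma A.5(b),
$$\|\nabla\tilde f(x)\|^2\ge\|\nabla g(x)\|^2-\frac{B^2}{\Lambda^2}\ge\frac{\eta^2}8-\frac{B^2}{\Lambda^2}\ge\frac{\eta^2}{16}.$$

**Unreleased coordinates stay small.** Run an arbitrary algorithm against a modified oracle for $\tilde f$. In round $t$, this oracle deletes from (12) the terms with $\pi(i)>t$, and changes nothing else.

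Fix $i$, and condition on the algorithm's random seed and on all $e_j$ with $j\ne i$. In rounds $t<\pi(i)$, the answer depends on $e_i$ only through $\langle e_i,x^t_{\kappa(i)}\rangle$.

Take $d\ge T+1$ and apply Gram–Schmidt to $x^1_{\kappa(i)},\dots,x^{\pi(i)}_{\kappa(i)}$. Whenever a query lies in the preceding span, add a new unit vector by a fixed rule. This gives orthonormal vectors $o_1,\dots,o_{\pi(i)}$, where $o_t$ is determined by the values $\langle e_i,o_s\rangle$ with $s<t$. By rotational invariance, applied successively, the variables $\langle e_i,o_t\rangle$ are independent $N(0,1/d)$. For all $t\le\pi(i)$,

$$\xi_i(x^t)^2\le L_1\|x^t\|^2\sum_{s\le\pi(i)}\langle e_i,o_s\rangle^2,$$

and the sum has mean at most $(T+1)/d$.

Let $\mathcal G_2$ be the event that $|\xi_i(x^t)|\le\delta\|x^t\|/(4\Lambda)$ for all $i$ and all $t\le\pi(i)$. Markov's inequality and a union bound give

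$$\Pr(\mathcal G_2^c)\le\frac{16\,n(T+1)L_1\Lambda^2}{\delta^2d}.$$

So $\Pr(\mathcal G_1\cap\mathcal G_2)\ge0.9$ for all $d\ge d_0$, where $d_0$ does not depend on the algorithm.

On $\mathcal G_2$, each query either has $\|x^t\|\ge4\Lambda$, where the cutoff and its gradient vanish, or has $\xi(x^t)$ $t$-small, where Lemma A.5(a) applies. In both cases the deleted terms contribute nothing. The modified run therefore coincides with the true run.

On $\mathcal G_1\cap\mathcal G_2$, items 3 and 4 now give $\|\nabla\tilde f(\hat x)\|^2\ge\eta^2/16$. By Fubini's theorem, there is a fixed $(e_i)\in\mathcal G_1$ for which this holds with probability at least $0.9$ over the seed.

**Scaling.** Let $\gamma^2=\ell'F_0R/(8\ell)$ and $f(x)=(\gamma^2/\ell')\,\tilde f(x/\gamma)$. By items 1 and 2, $f$ is admissible. The scale does not depend on $(e_i)$, so any algorithm for $f$ is, after rescaling, an algorithm for $\tilde f$. With probability at least $0.9$, its output satisfies

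$$\|\nabla f(\hat x)\|^2\ge\frac{\gamma^2}{\ell'^2}\cdot\frac{\eta^2}{16}=\frac{\eta^2}{128\,\ell\ell'}\,F_0R.\qquad∎$$

## Appendix B: Proofs of the Corollaries

### B.1 Proof of Corollary 4.1

*Lower bound.* Let $n_0=\lfloor N/(K+1)\rfloor+1$. Consider a preset schedule with $2(K+1)$ periods. Each period has $T_0$ rounds at stage $S-1$, followed by $n_0$ rounds at stage $S$.

Any run of the adaptive algorithm splits into at most $K+1$ phases. Phase $i$ consists of sub-model rounds followed by $N_i\ge0$ full-model rounds. By ignoring unused rounds and gradients, we can simulate it within $\max\{1,\lceil N_i/n_0\rceil\}\le1+N_i/n_0$ periods. The whole run therefore needs at most $K+1+N/n_0\le2(K+1)$ periods.

In the preset schedule, $\mathcal P_S$ has $2(K+1)$ cells that contain the sub-model rounds, each of resistance at least $L_S$. It has at most $2N+1$ other cells, each a singleton of resistance $L_1$. Thus

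$$\frac1R\le\frac{2(K+1)}{L_S}+\frac{2N+1}{L_1}\le3\Big(\frac N{L_1}+\frac{K+1}{L_S}\Big),$$

and Theorem 3.3 gives the lower bound.

*Upper bound.* Repeat $K+1$ times a period of $\lceil L_1/L_S\rceil$ rounds at stage $S-1$ followed by one full-model round. Then append $N-K-1$ full-model rounds. This schedule has $K$ shrinks and $N$ full-model rounds.

Each period is a cell of $\mathcal P_S$ with resistance $L_S+(L_1-L_S)/(\lceil L_1/L_S\rceil+1)\le2L_S$. The other $N-K$ cells are singletons. Hence

$$\frac1R\ge\frac{K+1}{2L_S}+\frac{N-K}{L_1}\ge\frac14\Big(\frac N{L_1}+\frac{K+1}{L_S}\Big),$$

and Algorithm 1 attains the stated order. ∎

### B.2 Proof of Corollary 4.2

*Lower bound.* Suppose a preset schedule admits error $\epsilon$. Theorem 3.3 gives $R\le\epsilon/(0.9\,c_\star F_0)$. Let block $j$ be active $a_j$ times, and put $n_k=\min_{j\le k}a_j$.

By (P2), each pair of consecutive cells of $\mathcal P_k$ contains an activation of every block $j\le k$. Thus $|\mathcal P_k|\le2n_k+1$. If $n_S=0$, then (3) gives $R\ge L_S$, which is impossible for small $\epsilon$. So all $n_k\ge1$, and (3) gives $R\ge\frac13\sum_k\lambda_k/n_k$. The cost is at least

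$$\sum_kc_kn_k\ge\frac\Phi{3R}=\Omega\Big(\frac{\Phi F_0}\epsilon\Big).$$

*Upper bound.* Choose $(n_k)$ within a factor two of the infimum in (5), scaled so that $\sum_k\lambda_k/n_k=\epsilon/(36F_0)$. For small $\epsilon$ this forces $n_S\ge1$. Round each $n_k$ up to a power of two, which at most doubles it.

Set $T=n_1-1$, and activate block $k$ in the rounds divisible by $n_1/n_k$. This schedule is progressive, and $\mathcal P_k$ has $n_k$ cells of equal size. The uniform vector in (1) gives $R\le\sum_k\lambda_k/n_k$. Algorithm 1 thus has error at most $\epsilon$, at cost at most $\sum_kc_kn_k=O(\Phi F_0/\epsilon)$.

*Bounds on $\Phi$.* The lower bound follows from Cauchy–Schwarz. For the upper bound, take $n_k=L_k$ and use $\lambda_k\le L_k$. ∎
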